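# ASYMPTOTIC INDICES AND CHARACTERIZATIONS OF ROBUST EXISTENCE FOR MULTIVALUED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider complementarity problems on a closed convex cone with nonempty interior, for upper semicontinuous multifunctions with compact convex values. We give a necessary and sufficient condition for the solution set to be nonempty and compact under every uniformly bounded copositive perturbation of the same type. No homogeneity or monotonicity is assumed. Unless the origin is a solution, the condition combines a properness requirement with the nonvanishing of one of finitely many indices. It contains the sufficient conditions of Flores-Bazán and López. On the nonnegative orthant, for single-valued continuous semialgebraic mappings, we also characterize nonemptiness alone, with no boundedness or closedness hypothesis. For copositive matrices this yields an explicit sign condition.

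**Mathematics Subject Classification.** 90C33, 47H11, 47J20, 49J53.

*Keywords and phrases.* Multivalued complementarity problem, copositive perturbation, asymptotic analysis, fixed point index.

## 1. INTRODUCTION AND NOTATION

Equilibrium models and optimality conditions for nonsmooth programs often lead to a *multivalued complementarity problem*. Its data are a closed convex cone $K\subseteq\mathbb R^n$ with nonempty interior, a multifunction $\Phi:K\rightrightarrows\mathbb R^n$ and a vector $q\in\mathbb R^n$. The task is to

$$\text{find }\bar x\in K,\ \bar y\in\Phi(\bar x)\ \text{ with }\ \bar y+q\in K^*,\ \ \langle\bar y+q,\bar x\rangle=0. \tag{MCP}$$

We write $\mathcal S(q,\Phi)$ for its solution set, and ask when solutions survive the addition of an arbitrary bounded copositive term $\Psi$.

Extending work of Gowda and Pang [10], Flores-Bazán and López [7, Th. 5.2] proved the following for $K=\mathbb R^n_+$ and upper semicontinuous data with compact convex values (the classes are recalled in Section 4). Let $\Phi$ be $c$-subhomogeneous and belong to $\mathbf G(d)\cap\mathbf T(d)$, respectively $\mathbf G(d)\cap\tilde{\mathbf T}(d)$. Let $\Psi$ be copositive and zero-subhomogeneous, respectively uniformly bounded. Then $\mathcal S(q,\Phi+\Psi)$ is nonempty and compact if $q\in[\mathcal S(0,\Phi)]^\#$. It is nonempty if $q\in[\mathcal S(0,\Phi)]^*$ and the set of vectors giving a solvable problem is closed at $q$.

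Further sufficient conditions appear in [5, 15], in [9, 13] for polynomial mappings, and in [11, 16] for weakly homogeneous ones. The papers [11, 13, 16] also allow constraint sets that are not cones, which we do not treat. To our knowledge, no necessary and sufficient condition for robustness under copositive perturbations has been given.

We obtain such conditions by attaching an integer to each connected component of

$$U=\{x\in K:\ \langle y+q,x\rangle<0\ \ \forall y\in\Phi(x)\}.$$

Copositive perturbations cannot make solutions in different components cancel, so existence may be robust even when the degree of the whole problem is zero. The main results are the following.

- Theorem 5.1 characterizes, for every upper semicontinuous $\Phi$ with compact convex values, the vectors $q$ for which $\mathcal S(q,\Phi+\Psi)$ is nonempty and compact for all uniformly bounded copositive $\Psi$. For matrices on the orthant, $\mathbf T(d)$ turns out to be necessary, while $\mathbf G(d)$ is not.
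- Theorem 6.4 characterizes nonemptiness alone when $K=\mathbb R^n_+$ and $\Phi$ is single-valued, continuous and semialgebraic. This covers linear, tensor and polynomial problems.

The principle that a vanishing index allows solutions to be removed goes back to Hopf and O'Neill [17]. Merging fixed points class by class is the Nielsen–Wecken idea [3]. Franek and Krčál [8] gave a complete criterion for robust zeros under norm-bounded perturbations on compact domains. The new features here are the one-sided constraint on the perturbation, the components of $U$ that it singles out, and the analysis at infinity.

Section 2 collects preliminaries. Section 3 constructs the indices and proves an abstract existence theorem. Section 4 deals with boundedness, Section 5 contains the main theorem and its specializations, and Section 6 treats the semialgebraic case.

Topological notions for subsets of $K$ are relative to $K$, except that $\operatorname{int}K$ is the interior in $\mathbb R^n$. We put $A^*=\{p:\langle p,a\rangle\ge0\ \forall a\in A\}$, $A^\#=\{p:\langle p,a\rangle>0\ \forall a\in A\setminus\{0\}\}$ and $N(x)=\{w\in K^*:\langle w,x\rangle=0\}$. Thus $x$ solves (MCP) exactly when $\Phi(x)+q$ meets $N(x)$. When $K=\mathbb R^n_+$, we fix $d>0$, denote the unit vectors by $e^i$, and put $\Delta_d=\{x\ge0:\langle d,x\rangle=1\}$ and $K_J=\{x\ge0:\operatorname{supp}x\subseteq J\}$ for $J\subseteq\{1,\dots,n\}$.

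## 2. DEFINITIONS AND PRELIMINARIES

A *cusco* is an upper semicontinuous multifunction $K\rightrightarrows\mathbb R^n$ with nonempty compact convex values, and $\mathcal X$ is the set of cuscos. A cusco $\Psi$ is

- *copositive* if $\langle r,x\rangle\ge0$ whenever $r\in\Psi(x)$, and *strictly copositive* if the inequality is strict for $x\ne0$;
- *uniformly bounded* if $\Psi(K)$ is bounded.

Our class of perturbations is

$$\mathcal P=\{\Psi\in\mathcal X:\ \Psi\text{ is copositive and uniformly bounded}\}.$$

For $G\in\mathcal X$ and $x\in K$, consider the convex set

$$D_G(x)=\{u\in K:\ \langle y,u-x\rangle<0\ \ \forall y\in G(x)\}.$$

By upper semicontinuity, $\{(x,u):u\in D_G(x)\}$ is open in $K\times K$.

**Lemma 2.1.** *Let $G,\Psi\in\mathcal X$.*

(a) *$D_G(x)\neq\emptyset$ if and only if $x\notin\mathcal S(0,G)$. The set $\mathcal S(0,G)$ is closed, and $D_G$ has a continuous selection on its complement.*

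(b) *If $\Psi$ is copositive, then $\Psi(0)\cap K^*\ne\emptyset$.*

*Proof.* (a) We have $N(x)=(K-x)^*$, so $D_G(x)$ is empty at a solution. If $G(x)\cap N(x)=\emptyset$, strict separation gives a vector $\xi$ in the closed cone generated by $K-x$ with $\max_{y\in G(x)}\langle y,\xi\rangle<0$. By density we may take $\xi=t(u-x)$ with $t>0$ and $u\in K$. Then $u\in D_G(x)$. The same $u$ works near $x$, and a partition of unity gives the selection.

(b) Otherwise (a) gives $u\in D_\Psi(0)$. Then $\langle r,tu\rangle<0$ for $r\in\Psi(tu)$ and small $t>0$, a contradiction. □

Let $W\subseteq K$ be open and let $g:K\to K$ be continuous with a compact set of fixed points in $W$. We denote the fixed point index by $\operatorname{ind}(g,W)$ and use its standard properties [12, §12]:

- it is additive, and invariant under homotopies whose fixed points in $W$ form a compact set;
- it is $0$ if there is no fixed point, and $1$ for a constant map with value in $W$;
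- it equals $\deg(\mathrm{id}-g,W,0)$ if $W\subseteq\operatorname{int}K$;
- if $g(W)$ lies in a closed convex set $K'\subseteq K$, it may be computed in $K'$ (*contraction*).

The next lemma is a form of Hopf's classical cancellation argument.

**Lemma 2.2.** *Let $\Omega\subseteq K$ be open and connected, let $a\in\Omega\cap\operatorname{int}K$, and let $g:K\to K$ be continuous with a compact set of fixed points in $\Omega$. There is a continuous $g':K\to K$, equal to $g$ outside a compact subset of $\Omega$, which has no fixed point in $\Omega\setminus\{a\}$. If $\operatorname{ind}(g,\Omega)=0$, it can be chosen with no fixed point in $\Omega$.*

*Proof.* Let $\chi:K\to[0,1]$ be continuous, compactly supported in $\Omega$, and equal to $1$ near the fixed points of $g$ in $\Omega$. For small $\varepsilon>0$, the fixed points of $g_1=g+\varepsilon\chi a$ in $\Omega$ lie in $\{\chi=1\}$, hence in $O=\Omega\cap\operatorname{int}K$. So $\xi=\mathrm{id}-g_1$ has a compact zero set in $O$, of degree $\operatorname{ind}(g,\Omega)$. The set $O$ is connected, because each point of $\Omega$ has a neighborhood whose intersection with $O$ is nonempty and convex.

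By smoothing and Sard's theorem, we change $\xi$ on a compact subset of $O$ so that it has finitely many zeros. Some topological closed ball $B\subset O$ contains these zeros and $a$ in its interior. This is clear for $n=1$. For $n\ge2$ it holds because a diffeomorphism of $O$ can move any finite set into a small round ball.

Replace $\xi$ on $B$ by the conical extension of $\xi|_{\partial B}$ with vertex $a$. If the degree is zero, use instead an extension without zeros, which exists by Hopf's theorem [14, Ch. 5]. Call the result $\xi'$. The function $\mu(x)=\max\{t\in[0,1]:x-t\xi'(x)\in K\}$ is positive and continuous on $O$, and equals $1$ where $\xi'=\mathrm{id}-g_1$. Take $g'=\mathrm{id}-\mu\xi'$ on $O$ and $g'=g_1$ elsewhere. □

## 3. ASYMPTOTIC INDICES AND THE ABSTRACT EXISTENCE THEOREM

From now on $\Phi\in\mathcal X$, $q\in\mathbb R^n$, and

$$F=\Phi+q,\qquad S_\Psi=\mathcal S(q,\Phi+\Psi),\qquad \mathcal P_b=\{\Psi\in\mathcal P:\ S_\Psi\text{ is bounded, possibly empty}\}.$$

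If $0\in\mathcal S(q,\Phi)$, then $0\in S_\Psi$ for all $\Psi\in\mathcal P$, by Lemma 2.1(b). In this section we therefore assume

$$0\notin\mathcal S(q,\Phi). \tag{3.1}$$

The set $U$ is open and does not contain $0$. A *component* will always mean a connected component of $U$. Each component $\Omega$ is open and satisfies $\overline\Omega\cap U=\Omega$.

By (3.1), the convex set $D_F(0)$ is nonempty. For each nonempty compact convex $C\subseteq D_F(0)$ there is $\rho>0$ with $(0,\rho]\,C\subseteq U$. Any two such sets $C$ are contained in a third, so all the sets $(0,\rho]\,C$ lie in a single component. We call it the *principal component* $\Omega_0$; note that $0\in\overline{\Omega_0}$. Put $\delta_\Omega=1$ if $\Omega=\Omega_0$, and $\delta_\Omega=0$ otherwise.

**Definition 3.1.** Let $\Psi\in\mathcal P_b$. A continuous map $g:K\to K$ is *admissible* for $\Psi$ if

- (A1) $g(x)\ne\lambda x$ whenever $\lambda\ge1$ and $0\ne x\in K\setminus U$;
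- (A2) $g(x)\in D_{F+\Psi}(x)$ for all $x$ outside a bounded set;
- (A3) either $g$ vanishes near $0$ (*first kind*), or $g(0)\in D_F(0)$ (*second kind*).

The nonzero fixed points of an admissible map form a compact subset of $U$. Hence $\operatorname{ind}(g,\Omega)$ is defined for each component, and only finitely many components contain fixed points.

Copositivity enters through the implication

$$x\notin U,\ \ u\in D_{F+\Psi}(x)\quad\Longrightarrow\quad u\ne\lambda x\ \ \forall\lambda\ge1. \tag{3.2}$$

Indeed, for $x\notin U$ some $z\in F(x)+\Psi(x)$ satisfies $\langle z,x\rangle\ge0$.

A *cut-off* is a continuous $\phi:K\to[0,1]$ equal to $1$ outside a bounded set. Multiplication by a cut-off preserves (A1) and (A2). If $h$ is a continuous selection of $D_{F+\Psi}$ outside a compact set near which $\phi$ vanishes, then $\phi h$, extended by zero, satisfies (A1) and (A2) by (3.2).

**Lemma 3.2** (basic lemma). *Assume (3.1), let $\Psi\in\mathcal P_b$, and let $\Omega$ be a component.*

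(a) *Admissible maps of both kinds exist.*

(b) *There is an integer $\iota_\Psi(\Omega)$ such that $\operatorname{ind}(g,\Omega)=\iota_\Psi(\Omega)-\delta_\Omega$ for every admissible $g$ of the first kind, and $\operatorname{ind}(g,\Omega)=\iota_\Psi(\Omega)$ for every admissible $g$ of the second kind.*

(c) *If $\iota_\Psi(\Omega)\neq0$, then $S_\Psi\cap\overline\Omega\ne\emptyset$.*

(d) *If $d\in K^\#$ and $\overline\Omega\cap\bigcup_{\theta\ge0}\mathcal S(q+\theta d,\Phi+\Psi)$ is bounded, then $\iota_\Psi(\Omega)=\delta_\Omega$.*

*Proof.* (a) Admissibility involves $\Psi$ only outside a bounded set. After multiplying $\Psi$ by $\min\{1,\|x\|\}$, we may thus assume $\Psi(0)=\{0\}$, so that $0\notin S_\Psi$. Let $h$ be a continuous selection of $D_{F+\Psi}$ and let $\phi$ be a cut-off vanishing near $S_\Psi$. Then $\phi h$ is of the second kind if $\phi(0)=1$, and of the first kind if $\phi$ vanishes near $0$.

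(b) Let $g_0,g_1$ be of the first kind and satisfy (A2) for $\|x\|\ge R$. Let $\phi$ be a cut-off vanishing for $\|x\|\le R$. The homotopies

$$(1-t+t\phi)g_0,\qquad \phi\,((1-t)g_0+tg_1),\qquad (1-t+t\phi)g_1$$

consist of admissible maps. These vanish on a common neighborhood of $0$ and have no fixed point outside a common ball. Hence $\operatorname{ind}(g_0,\Omega)=\operatorname{ind}(g_1,\Omega)$, which defines $\iota_\Psi(\Omega)$.

Now let $g$ be of the second kind. Choose a compact convex neighborhood $C\subseteq D_F(0)$ of $g(0)$, and $\rho\in(0,1)$ with $(0,\rho]\,C\subseteq\Omega_0$. Choose $0<\varepsilon<\rho\min_{u\in C}\|u\|$ such that $g$ maps $B=\{x\in K:\|x\|<\varepsilon\}$ into $C$. Then $g$ has no fixed point in $B$.

Let $\phi$ be a cut-off vanishing near $0$ and equal to $1$ for $\|x\|\ge\varepsilon/2$. The map $\phi g$ is of the first kind, and the linear homotopy gives $\operatorname{ind}(\phi g,B)=\operatorname{ind}(g,B)=0$. The origin contributes $1$ to this index. Every other fixed point $x=\phi(x)g(x)$ in $B$ has $0<\phi(x)<\rho$, so it lies in $\Omega_0$. These points therefore contribute $-1$, and $\operatorname{ind}(\phi g,\Omega)=\operatorname{ind}(g,\Omega)-\delta_\Omega$.

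(c) Suppose $S_\Psi\cap\overline\Omega=\emptyset$. Take a continuous selection $h$ of $D_{F+\Psi}$ and a cut-off $\phi$ vanishing near $S_\Psi$, with $\phi=1$ on $\overline\Omega$, and with $\phi(0)=1$ if $0\notin S_\Psi$. Then $\phi h$ has no fixed point in $\Omega$.

If $0\notin S_\Psi$, this map is of the second kind, since $D_{F+\Psi}(0)\subseteq D_F(0)$ by Lemma 2.1(b). If $0\in S_\Psi$, it is of the first kind and $\Omega\ne\Omega_0$. In both cases $\iota_\Psi(\Omega)=0$.

(d) Put $G(x)=\operatorname{co}\big((F+\Psi)(x)\cup\{d\}\big)$ on $\overline\Omega$, and $G=F+\Psi$ elsewhere. This is a cusco. Since $d\notin N(x)$ for $x\neq0$, the hypothesis makes $\mathcal S(0,G)$ bounded. Take a continuous selection $h$ of $D_G$ and a cut-off $\phi$ vanishing near $\mathcal S(0,G)\cup\{0\}$. Then $\phi h$ is admissible of the first kind, and $\langle d,\phi(x)h(x)\rangle<\langle d,x\rangle$ on $\Omega$. So it has no fixed point in $\Omega$. □

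**Remark 3.3.** Suppose that $\Phi$ is single-valued and $\psi\in\mathcal P_b$ is single-valued and strictly copositive. Put $f=F+\psi$ and $g_\psi(x)=\Pi_K(x-f(x))$, where $\Pi_K$ is the projection. The fixed points of $g_\psi$ are the points of $S_\psi$, and the nonzero ones lie in $U$. Moreover,

$$\langle f(x),g_\psi(x)-x\rangle\le-\|g_\psi(x)-x\|^2.$$

By (3.2), $g_\psi$ is admissible of the second kind if $\psi(0)=0$, and of the first kind if $f(0)\in\operatorname{int}K^*$. Thus the indices can be read off from the solutions of one ordinary complementarity problem.

The next theorem shows that these indices are the only obstruction to removing solutions.

**Theorem 3.4.** *Assume (3.1) and let $\Psi\in\mathcal P_b$. Let $\Omega^1,\dots,\Omega^m$, $m\ge0$, be the components with $\iota_\Psi(\Omega^i)\ne0$, and choose any $a^i\in\Omega^i\cap\operatorname{int}K$. Then some $\Psi'\in\mathcal P$ satisfies*

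$$S_{\Psi'}=\{a^1,\dots,a^m\}.$$

*If $m=0$, then $\Psi'$ can be taken single-valued and strictly copositive.*

*Consequently, $S_\Psi\neq\emptyset$ for all $\Psi\in\mathcal P$ if and only if for each $\Psi\in\mathcal P_b$ some component has $\iota_\Psi(\Omega)\ne0$.*

*Proof.* Start from an admissible map of the second kind, and apply Lemma 2.2 in the finitely many components containing fixed points. We obtain an admissible $g$ of the second kind with no fixed point outside $Z=\{a^1,\dots,a^m\}$.

We claim that there is $L$ such that each point of $K\setminus Z$ has a neighborhood on which some continuous function $r$ satisfies

$$\|r(x)\|\le L,\qquad \langle r(x),x\rangle>0\ \text{ if }x\ne0,\qquad \langle y+r(x),g(x)-x\rangle<0\ \ \forall y\in F(x). \tag{3.3}$$

Since $g(0)\in D_F(0)$, the function $r(x)=x$ works for $\|x\|<\eta$, with $\eta>0$ small. At any other point it suffices to find a vector satisfying (3.3) at that point, because the strict inequalities persist nearby. Write $\hat x=x/\|x\|$.

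Let (A2) hold for $\|x\|\ge R$. At such a point take $r=r'+\varepsilon\hat x$, with $r'\in\Psi(x)$ and $\varepsilon\in(0,1]$ small.

For the remaining points put $\zeta(x)=(g(x)-x)/\|g(x)-x\|$, and let $E$ be the closure of

$$\{(x,\zeta(x)):\ x\in K\setminus Z,\ \eta\le\|x\|\le R\}.$$

The set $E$ is compact. By (A1) and the inclusion $Z\subset U$, each $(x,\zeta)\in E$ satisfies $\zeta\ne\hat x$ or $x\in U$. If $\zeta\ne\hat x$, take $r=t(\hat x-\zeta)$ with $t$ large. If $\zeta=\hat x$, then $x\in U$, and we take $r=t\hat x$ with $t>0$ small. In both cases

$$\langle r,x\rangle>0,\qquad \max_{y\in F(x)}\langle y+r,\zeta\rangle<0.$$

These conditions are open in $(x,\zeta)$, so finitely many vectors $r$ serve all of $E$. This proves the claim.

A partition of unity now gives a continuous $\psi$ on $K\setminus Z$ satisfying (3.3). Put $\Psi'=\psi$ there, and

$$\Psi'(a^i)=\{r:\ \|r\|\le L',\ \langle r,a^i\rangle\ge0\},$$

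where $L'\ge L$ bounds all the sets $F(a^i)$. Then $\Psi'$ is bounded and copositive, with closed graph and convex values, so $\Psi'\in\mathcal P$. By (3.3) and Lemma 2.1(a) there is no solution outside $Z$. Each $a^i$ is a solution, because $-F(a^i)\subseteq\Psi'(a^i)$.

The last assertion follows from the case $m=0$ and Lemma 3.2(c), since an unbounded solution set is nonempty. □

## 4. NEW CLASSES OF MAPPINGS AND BOUNDEDNESS OF THE SOLUTION SETS

**Definition 4.1.** The pair $(q,\Phi)$ is *proper* if there are no sequences $x^k\in K$, $y^k\in F(x^k)$ with

$$\|x^k\|\to\infty,\qquad \langle y^k,x^k\rangle\le0,\qquad \sup_k\operatorname{dist}(y^k,N(x^k))<\infty. \tag{4.1}$$

**Proposition 4.2.** *The pair $(q,\Phi)$ is proper if and only if $\mathcal P_b=\mathcal P$. In that case, if (3.1) holds, $\iota_\Psi(\Omega)$ does not depend on $\Psi\in\mathcal P$.*

*Proof.* If $y\in F(x)$, $r\in\Psi(x)$ and $y+r\in N(x)$, then $\langle y,x\rangle\le0$ and $\operatorname{dist}(y,N(x))\le\|r\|$. So an unbounded $S_\Psi$ produces (4.1). Conversely, if (4.1) holds with supremum $L$, then each $x^k$ lies in $S_{\Psi_L}$, where

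$$\Psi_L(x)=\{r:\|r\|\le L,\ \langle r,x\rangle\ge0\},\qquad\Psi_L\in\mathcal P.$$

For the last statement, note that $\hat\Psi(x)=\operatorname{co}(\{0\}\cup\Psi(x))$ belongs to $\mathcal P=\mathcal P_b$. A map admissible for $\hat\Psi$ is admissible both for $\Psi$ and for $0$. □

For a proper pair we write $\iota(\Omega)$ for this common value, and call $\Omega$ *essential* if $\iota(\Omega)\ne0$.

In the rest of this section $K=\mathbb R^n_+$. We recall the classes used in [7]; for matrices see [6]. Let $0\in\Phi(0)$, and let $c:(0,\infty)\to(0,\infty)$ tend to $\infty$ at $\infty$.

- $\Phi$ is *$c$-subhomogeneous* if $\Phi(\lambda v)\subseteq c(\lambda)\Phi(v)$ for all $v\in\Delta_d$, $\lambda>0$. It is *zero-subhomogeneous* if this holds with $1$ in place of $c(\lambda)$.
- $\Phi\in\mathbf G(d)$ if $\mathcal S(\tau d,\Phi)=\{0\}$ for all $\tau>0$.
- $\Phi\in\mathbf T(d)$, respectively $\Phi\in\tilde{\mathbf T}(d)$, if
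$$v\geq 0,\quad \emptyset\ne\operatorname{supp}v\subseteq J,\quad 0\le w\in\Phi(v),\quad w_J=0 \tag{4.2}$$
implies (T), respectively ($\tilde{\mathrm T}$), where
$$\text{(T)}\ \ \langle y,v\rangle\ge0,\qquad(\tilde{\mathrm T})\ \ \langle y,x\rangle\ge0,\qquad\text{for all }0\ne x\in K_J,\ y\in\Phi(x).$$

We shall impose these conditions one direction at a time.

**Definition 4.3.** A vector $v\in\Delta_d$ is *$q$-tame* if, for all $w$ and $J$ satisfying (4.2), we have $\langle q,v\rangle>0$ and at least one of (T), ($\tilde{\mathrm T}$) holds.

Every $v\in\Delta_d\setminus\mathcal S(0,\Phi)$ is $q$-tame. If $\Phi\in\mathbf T(d)\cup\tilde{\mathbf T}(d)$ and $q\in[\mathcal S(0,\Phi)]^\#$, then every $v\in\Delta_d$ is. The next lemma adapts the normalization argument of [7, Lem. 4.6].

**Lemma 4.4.** *Let $\Phi\in\mathcal X$ be $c$-subhomogeneous and $\Psi\in\mathcal P$. Suppose that $\theta_k\ge0$, $x^k\in\mathcal S(q+\theta_kd,\Phi+\Psi)$, $\sigma_k=\langle d,x^k\rangle\to\infty$ and $x^k/\sigma_k\to v$. Then $v$ is not $q$-tame, or $v\in\mathcal S(\tau d,\Phi)$ for some $\tau>0$. If all $\theta_k$ vanish, the first alternative holds.*

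*Proof.* Write $w^k=y^k+q+r^k+\theta_kd\in N(x^k)$, with $y^k\in\Phi(x^k)$ and $r^k\in\Psi(x^k)$. Along a subsequence, $\operatorname{supp}x^k=J$ is constant, $r^k\to r$, and $y^k/c(\sigma_k)\to w\in\Phi(v)$. Note that $\langle r,v\rangle\ge0$.

From $\langle w^k,x^k\rangle=0$ we get $\theta_k/c(\sigma_k)\to\tau:=-\langle w,v\rangle\ge0$. Hence $w+\tau d\ge0$ and $(w+\tau d)_J=0$. If $\tau>0$, the second alternative holds.

If $\tau=0$, then (4.2) holds. Under (T) we have $0=\langle w^k,v\rangle\ge\langle q+r^k,v\rangle$. Under ($\tilde{\mathrm T}$) we have $0=\langle w^k,x^k\rangle\ge\langle q,x^k\rangle$. Either inequality gives $\langle q,v\rangle\le0$, so $v$ is not $q$-tame. □

**Proposition 4.5.** *Let $K=\mathbb R^n_+$ and $M\in\mathbb R^{n\times n}$. The pair $(q,M)$ is proper if and only if $M\in\mathbf T(d)$ and $q\in[\mathcal S(0,M)]^\#$.*

*Proof.* Sufficiency follows from Lemma 4.4 and Proposition 4.2.

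For necessity, let $0\ne v\in\mathcal S(0,M)$, $J=\{j:(Mv)_j=0\}$ and $u\in K_J$. At $x=u+tv$, $t\geq0$, we have $tMv\in N(x)$. Therefore

$$\operatorname{dist}(Mx+q,N(x))\le\|Mu+q\|,\qquad\langle Mx+q,x\rangle=\langle Mu+q,u\rangle+t\langle Mu+q,v\rangle. \tag{4.3}$$

With $u=0$, properness forces $\langle q,v\rangle>0$. In general it forces $\langle Mu+q,v\rangle\ge0$. Replacing $u$ by large multiples gives $\langle Mu,v\rangle\ge0$, which is (T). □

## 5. MAIN EXISTENCE RESULTS

**Theorem 5.1.** *Let $K\subseteq\mathbb R^n$ be a closed convex cone with nonempty interior, $\Phi\in\mathcal X$ and $q\in\mathbb R^n$. The following are equivalent:*

(a) *$\mathcal S(q,\Phi+\Psi)$ is nonempty and compact for every $\Psi\in\mathcal P$;*

(b) *$(q,\Phi)$ is proper, and either $0\in\mathcal S(q,\Phi)$ or some component of $U$ is essential.*

*Suppose further that $(q,\Phi)$ is proper and $0\notin\mathcal S(q,\Phi)$. Then there are finitely many essential components $\Omega^1,\dots,\Omega^m$, and:*

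(c) *for every $\Psi\in\mathcal P$, the set $\mathcal S(q,\Phi+\Psi)$ meets each $\overline{\Omega^i}$;*

(d) *for any $a^i\in\Omega^i\cap\operatorname{int}K$, some $\Psi\in\mathcal P$ has $\mathcal S(q,\Phi+\Psi)=\{a^1,\dots,a^m\}$.*

*In particular, if the sets $\overline{\Omega^i}$ are pairwise disjoint, the least number of solutions over all $\Psi\in\mathcal P$ is exactly $m$.*

*Proof.* Solution sets are closed. By Proposition 4.2 they are all compact if and only if $(q,\Phi)$ is proper. Assume properness. If $0\in\mathcal S(q,\Phi)$, they are all nonempty by Lemma 2.1(b). Otherwise the indices do not depend on $\Psi$, so (c) is Lemma 3.2(c) and (d) is Theorem 3.4. Now (c) gives (a) when $m\ge1$, while (d) refutes (a) when $m=0$. □

In the remainder of the paper $K=\mathbb R^n_+$.

**Corollary 5.2.** *Let $\Phi\in\mathcal X$ be $c$-subhomogeneous and $0\notin\mathcal S(q,\Phi)$. Let $V_0$ be the set of limits of $x^k/\langle d,x^k\rangle$ with $x^k\in\overline{\Omega_0}$ and $\|x^k\|\to\infty$.*

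(a) *If every $v\in\Delta_d$ is $q$-tame, then $S_\Psi$ is compact for all $\Psi\in\mathcal P$. It is nonempty for all $\Psi\in\mathcal P$ if and only if some component is essential.*

(b) *If every $v\in V_0$ is $q$-tame and lies in no $\mathcal S(\tau d,\Phi)$ with $\tau>0$, then $S_\Psi\ne\emptyset$ for all $\Psi\in\mathcal P$.*

*Proof.* (a) Apply Lemma 4.4 with $\theta_k=0$, then Proposition 4.2 and Theorem 5.1.

(b) If $S_\Psi=\emptyset$, then $\Psi\in\mathcal P_b$. Lemmas 4.4 and 3.2(d) give $\iota_\Psi(\Omega_0)=1$, contradicting Lemma 3.2(c). □

**Remark 5.3.** We recover [7, Th. 5.2] as follows. Zero-subhomogeneous cuscos are uniformly bounded [7, Prop. 2.3], so both perturbation classes of that theorem lie in $\mathcal P$. Its statement for $q\in[\mathcal S(0,\Phi)]^\#$ is then a special case of Corollary 5.2, or of Lemmas 4.4 and 2.1(b) when $0\in\mathcal S(q,\Phi)$. Its statement for $q\in[\mathcal S(0,\Phi)]^*$ follows by applying this to $q+\varepsilon d$ and using the closedness hypothesis. Corollary 5.2(b) shows that, for existence, the hypotheses matter only in the directions of $V_0$.

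For matrices the criterion is explicit. For almost every $p>0$ with $q+p>0$, the set $\mathcal S(q+p,M)$ is finite, and each of its nonzero points $x$ satisfies $x+Mx+q+p>0$ and $\det M_{JJ}\ne0$, where $J=\operatorname{supp}x$. Indeed, it suffices that $q+p$ avoid the proper subspaces spanned by columns of $[I,-M]$. Fix such a $p$ and write $\operatorname{sgn}(x)$ for the sign of $\det M_{JJ}$.

**Corollary 5.4.** *Let $M\in\mathbb R^{n\times n}$ and $q\not\ge0$. Then $\mathcal S(q,M+\Psi)$ is nonempty and compact for all $\Psi\in\mathcal P$ if and only if $M\in\mathbf T(d)$, $q\in[\mathcal S(0,M)]^\#$, and the integer*

$$\iota_p(\Omega)=\delta_\Omega+\sum_{x\in\mathcal S(q+p,M)\cap\Omega}\operatorname{sgn}(x) \tag{5.1}$$

*is nonzero for some component $\Omega$. Radial projection identifies the components with those of*

$$\Gamma=\{v\in\Delta_d:\ \langle Mv,v\rangle<0\ \text{ or }\ \langle q,v\rangle<0\}.$$

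*Proof.* By Remark 3.3, $g_p$ is admissible of the first kind. Near a nonzero solution with support $J$ it takes values in $K_J$, and the $J$-part of $x-g_p(x)$ is $(Mx+q+p)_J$. Contraction gives (5.1), for every $M$. Now apply Theorem 5.1 and Proposition 4.5.

The radial projection $U\to\Gamma$ is continuous, open and onto. Its fibers $\{t>0:t\langle Mv,v\rangle+\langle q,v\rangle<0\}$ are intervals. Hence it induces a bijection of components. □

**Example 5.5.**

1. Let $M=\operatorname{diag}(1,-1)$ and $q=(-\alpha,\beta)$, with $\alpha,\beta>0$. Here $\mathcal S(0,M)=\{0\}$, the degree of $M$ is zero, and $M$ lies in no $\mathbf G(d)$. So neither [7, Th. 5.2] nor the degree theorem [9, Th. 3.1] applies.

   In terms of $s=v_2/v_1\in[0,\infty]$, we have $\Gamma=\{s<\alpha/\beta\}\cup\{s>1\}$. For $q+p=(1,\beta+1)$ the only nonzero solution is $(0,\beta+1)$, with sign $-1$. If $\alpha\le\beta$, there are two components, with indices $1$ and $-1$. If $\alpha>\beta$, there is one, with index $0$.

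   Hence existence is robust exactly when $\alpha\le\beta$. If $\alpha<\beta$, the line $x_2=\beta/2$ misses $\overline U$ and separates the two components. The least number of solutions is then two.

2. Let $\Phi(x)=(x_1-x_2)(2x_2-x_1,\ x_2-2x_1)$, $d=(1,1)$, $q\not\geq0$ and $q_1+q_2>0$. Then $\Phi(d)=0$ and
$$\langle\Phi(x),x\rangle=-(x_1-x_2)^2(x_1+x_2),\quad\langle\Phi(x),d\rangle=-3(x_1-x_2)^2,\quad\Phi_1(x)-\Phi_2(x)=x_1^2-x_2^2.$$
Thus $\Phi$ is not copositive and lies in neither $\mathbf T(d)$ nor $\tilde{\mathbf T}(d)$.

   Let $\Psi\in\mathcal P$, and suppose that $w=\Phi(x)+q+r+\theta d\in N(x)$ with $r\in\Psi(x)$, $\theta\ge0$ and $\|x\|\to\infty$. On an axis, the component of $w$ off that axis equals $-\|x\|^2+O(1)$, which is impossible. If $x>0$, then $x_1^2-x_2^2$ is bounded, so $x_1-x_2\to0$ and $\langle\Phi(x),x\rangle\to0$. Then $\langle w,x\rangle\to+\infty$, which is also impossible.

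   So the pair is proper, and $\iota(\Omega_0)=1$ by Lemma 3.2(d). Statement (a) of Theorem 5.1 holds.

## 6. UNBOUNDED SOLUTION SETS: THE SEMIALGEBRAIC CASE

We now drop properness. Throughout this section $K=\mathbb R^n_+$, the mapping $\Phi$ is single-valued, continuous and semialgebraic, and (3.1) holds unless otherwise stated. The perturbations still range over all of $\mathcal P$.

We use the following standard facts [1, 4].

- A semialgebraic set has finitely many connected components, each semialgebraic.
- A semialgebraic function of $t$ is continuous and monotone for large $t$. If it is eventually positive, it eventually exceeds some power of $t$.
- A semialgebraic surjection has a semialgebraic section.
- A semialgebraic map from an $n$-dimensional set to $\mathbb R^n$ has finite fibers over almost every point.

**Definition 6.1.** A component $\Omega$ *escapes along* $J\ne\emptyset$ if, for some $L$, the set

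$$\{x\in\Omega\cap K_J:\ |F_j(x)|<L\ (j\in J),\ \ F_j(x)>-L\ (j\notin J)\} \tag{6.1}$$

is unbounded. It is *narrow* if it escapes along no $J$ with $|J|\ge2$. For narrow $\Omega$, let $A(\Omega)$ be the set of $i$ such that $\Omega$ escapes along $\{i\}$.

Let $\Omega$ be narrow and $i\in A(\Omega)$. For large $t$ we have $te^i\in\Omega$, and $F_i(te^i)$ is negative and bounded. Also $F_j(te^i)\to+\infty$ for $j\ne i$, since otherwise $\Omega$ would escape along $\{i,j\}$.

Let $\mathcal P_c$ be the set of single-valued strictly copositive members of $\mathcal P_b$. It contains almost every constant $p>0$, by the last fact above applied to $(x,w)\mapsto w-F(x)$ on the $n$-dimensional set $\{(x,w):x\geq0,\ w\in N(x)\}$.

For $\psi\in\mathcal P_c$ and $i\in A(\Omega)$, the function $(F+\psi)_i(te^i)$ has no zero for large $t$, because $S_\psi$ is bounded. Let $A_\psi(\Omega)$ be the set of those $i\in A(\Omega)$ for which it is eventually negative.

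Multiplying $\psi$ by $\min\{1,\|x\|\}$ changes neither $\iota_\psi$ nor $A_\psi$. In the proofs we therefore assume $\psi(0)=0$. Then $\iota_\psi(\Omega)=\operatorname{ind}(g_\psi,\Omega)$ by Remark 3.3. By a *modification of $\psi$ in $\Omega$* we mean a member of $\mathcal P_c$ that equals $\psi$ outside a closed subset of $K$ contained in $\Omega$. It leaves the indices of the other components unchanged.

**Lemma 6.2.** *Let $\Omega$ be narrow and $\psi\in\mathcal P_c$.*

(a) *If $i\in A_\psi(\Omega)$, some modification $\psi'$ of $\psi$ in $\Omega$ satisfies $A_{\psi'}(\Omega)=A_\psi(\Omega)\setminus\{i\}$ and $\iota_{\psi'}(\Omega)=\iota_\psi(\Omega)+1$.*

(b) *The integer $\kappa(\Omega)=\iota_\psi(\Omega)+|A_\psi(\Omega)|$ does not depend on $\psi$.*

*Proof.* (a) Put $f=F+\psi$. For large $T$, the open set

$$V=\{x\in\Omega:\ x_i>T-1,\ f_i(x)<0,\ f_j(x)>0\ (j\ne i)\}$$

contains $te^i$ for all $t>T-1$. It contains no point of $S_\psi$ and meets no other axis. Let $\chi:K\to[0,1]$ be continuous, with closed support in $V$, and equal to $1$ on $\{te^i:t\ge T\}$. Put $\psi'=\psi+C\chi e^i$, where $C>\sup_{t\ge T}|f_i(te^i)|$.

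The points of $S_{\psi'}\cap V$ are the $te^i$ with $t>T-1$ at which $\varphi(t)=(F+\psi')_i(te^i)$ vanishes. The function $\varphi$ is negative just to the right of $T-1$ and positive for $t\ge T$. Near these points $g_{\psi'}$ takes values in the $i$-th axis. By contraction, their total index is the degree of $\varphi$, namely $1$.

(b) By (a), it suffices to compare $\psi^0,\psi^1\in\mathcal P_c$ with $A_{\psi^0}(\Omega)=A_{\psi^1}(\Omega)=\emptyset$. Put $\psi^s=(1-s)\psi^0+s\psi^1$. By strict copositivity and (3.1), no $g_{\psi^s}$ has a fixed point in $\overline\Omega\setminus\Omega$.

Suppose that the fixed points in $\Omega$ are unbounded as $s$ ranges over $[0,1]$. Then an unbounded sequence of them has a common support $J$, and $\Omega$ escapes along $J$. So $J=\{i\}$ with $i\in A(\Omega)$. But $(F+\psi^s)_i(te^i)>0$ for all $s$ and all large $t$, a contradiction. Homotopy invariance completes the proof. □

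If $\Omega$ escapes along $J$, the points of (6.1) with support exactly $J$ are dense in (6.1). They form an unbounded semialgebraic set. Hence (6.1) contains a continuous semialgebraic curve $\gamma(s)$, $s\ge s_0$, with

$$\operatorname{supp}\gamma(s)=J,\qquad\langle d,\gamma(s)\rangle=s. \tag{6.2}$$

**Lemma 6.3.** *Let $\Omega$ escape along $J$ with $k=|J|\ge2$, and let $\gamma$ be as in (6.2). Let $\psi\in\mathcal P_c$ be such that $(F+\psi)_J$ has no zero on $\gamma$. For each $m\in\mathbb Z$, some modification $\psi'$ of $\psi$ in $\Omega$ satisfies $\iota_{\psi'}(\Omega)=\iota_\psi(\Omega)+m$.*

*Proof.* Put $f=F+\psi$ and

$$V=\{x\in\Omega:\ x_J>0,\ f_J(x)\ne0,\ |F_j(x)|<L\ (j\in J),\ F_j(x)>-L\ (j\notin J)\}.$$

This open set contains $\gamma$ and misses $S_\psi$. Regard $\mathbb R^J$ as a coordinate subspace, and let $\mathbb B$ be the closed unit ball of $\{\xi\in\mathbb R^J:\langle d,\xi\rangle=0\}$. For a small continuous function $\rho>0$, the tube

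$$Q=\{\gamma(s)+\rho(s)\xi:\ s\ge s_0,\ \xi\in\mathbb B\}$$

is a closed subset of $K$ contained in $V\cap K_J$. We identify it with $[s_0,\infty)\times\mathbb B$.

We first construct a continuous map $\zeta$ from $Q$ to the unit ball of $\mathbb R^J$. It will equal $f_J/\|f_J\|$ on the boundary of $Q$ in $\mathbb R^J$, and have a single zero $a$, of local degree $m$.

On the boundary of the cell $[s_0,s_0+1]\times\mathbb B$, start from $f_J/\|f_J\|$. Since $k\ge2$, we can alter it inside the disc $\{s_0+1\}\times\mathbb B$ to obtain a map of degree $m$ into the unit sphere. Extend conically over the cell, with an interior vertex $a$. The boundary of the remaining piece $[s_0+1,\infty)\times\mathbb B$ is closed and homeomorphic to $\mathbb R^{k-1}$, hence a retract by Tietze's theorem. So $\zeta$ extends over that piece with values in the sphere.

Choose a continuous $\chi:K\to[0,1]$, with closed support in $V$, equal to $1$ on an open neighborhood $W$ of $Q$. Put $\zeta=f_J/\|f_J\|$ on $(V\cap K_J)\setminus Q$ and on $V\setminus W$. By Tietze's theorem, extend $\zeta$ to $V$ with values in the unit ball. On $V$ define

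$$b(x)=\min\Big\{1,\frac{-\langle F(x),x\rangle}{2\|x\|}\Big\}>0,\qquad \tilde f_J=b\,\zeta,\qquad\tilde f_j=\max\{F_j,0\}+1\ \ (j\notin J).$$

Then $\tilde f-F$ is bounded on $V$, and

$$\langle\tilde f(x)-F(x),x\rangle\ge-b(x)\|x\|-\langle F(x),x\rangle>0.$$

Hence $\psi'=(1-\chi)\psi+\chi(\tilde f-F)$ is continuous, bounded and strictly copositive.

On $V\setminus W$, the vector $(F+\psi')_J$ is a positive multiple of $f_J\neq0$. As $x_J>0$, there is no solution there. On $W$ we have $F+\psi'=\tilde f$, whose components outside $J$ are positive. So a solution in $W$ lies in $K_J$ and is a zero of $\zeta$. Thus $S_{\psi'}=S_\psi\cup\{a\}$.

Near $a$, the map $g_{\psi'}$ takes values in $K_J$, and $x-g_{\psi'}(x)=b(x)\zeta(x)$ for $x\in K_J$. By contraction, the index of $a$ is $m$. □

**Theorem 6.4.** *Let $\Phi:\mathbb R^n_+\to\mathbb R^n$ be continuous and semialgebraic, and let $\Phi(0)+q\not\ge0$. The following are equivalent:*

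(a) *$\mathcal S(q,\Phi+\Psi)\ne\emptyset$ for every $\Psi\in\mathcal P$;*

(b) *some narrow component $\Omega$ satisfies $\kappa(\Omega)\notin\{0,1,\dots,|A(\Omega)|\}$.*

*Proof.* (b)⇒(a): Suppose that (a) fails. By Lemma 3.2(c) and Theorem 3.4, some $\psi\in\mathcal P_c$ has $S_\psi=\emptyset$. All the indices $\iota_\psi(\Omega)$ vanish. So $\kappa(\Omega)=|A_\psi(\Omega)|\in\{0,\dots,|A(\Omega)|\}$ for every narrow $\Omega$.

(a)⇒(b): Suppose that (b) fails. In each component that is not narrow, fix a set $J$ and a curve $\gamma$ as in Lemma 6.3. Put $\epsilon(x)=\|x\|(1+\|x\|)^{-\nu}$. Take the integer $\nu\ge1$ so large that $\epsilon(te^i)<-F_i(te^i)$ for large $t$, whenever $\Omega$ is narrow and $i\in A(\Omega)$.

For almost every $p\in(0,1)^n$, the function $\psi=\epsilon p$ has two properties.

- $S_\psi$ is finite. Indeed, its points correspond to the fiber over $p$ of $(x,w)\mapsto(w-F(x))/\epsilon(x)$, defined for $0\ne x\geq0$, $w\in N(x)$.
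- $(F+\psi)_J$ has no zero on any chosen $\gamma$. Indeed, $-F_J(\gamma)/\epsilon(\gamma)$ is a semialgebraic curve in a space of dimension at least two.

Fix such a $p$. Then $\psi\in\mathcal P_c$, and $A_\psi(\Omega)=A(\Omega)$ for each narrow $\Omega$. For such a component,

$$\iota_\psi(\Omega)=\kappa(\Omega)-|A(\Omega)|\in\{-|A(\Omega)|,\dots,0\}.$$

Repeated use of Lemma 6.2(a) brings this index to zero. Lemma 6.3 does the same for each remaining component. The modifications take place in finitely many disjoint components, so they produce a member of $\mathcal P_c$ all of whose indices vanish. By Theorem 3.4, (a) fails. □

For copositive matrices we can now say exactly when the closedness hypothesis in [7, Th. 5.2] can be dropped for all $\Psi\in\mathcal P$.

**Corollary 6.5.** *Let $M$ be a copositive matrix and $q\in\mathbb R^n$. Then $\mathcal S(q,M+\Psi)\ne\emptyset$ for all $\Psi\in\mathcal P$ if and only if every nonzero $v\in\mathcal S(0,M)$ satisfies*

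$$\langle q,v\rangle>0,\qquad\text{or}\qquad\langle q,v\rangle=0\ \text{ and }\ q_j\ge0\ \text{ whenever }(Mv)_j=(M^\top v)_j=0. \tag{6.3}$$

*Proof.* Both statements hold if $q\ge0$, so let $q\not\ge0$. If $x\in U$, then $\langle q,x\rangle<0$ and $(0,1]x\subseteq U$. Hence $U=\Omega_0$.

Take $p>0$ with $q+p>0$. By copositivity $\mathcal S(q+p,M)=\{0\}$, so $\iota_p(U)=1$. If $U$ is narrow, then $A_p(U)=\emptyset$ because $M_{ii}\ge0$, and so $\kappa(U)=1$. By Theorem 6.4, existence is robust if and only if $U$ escapes along no $J$.

Suppose that $v$ violates (6.3), and let $J=\{j:(Mv)_j=0\}$. If $\langle q,v\rangle<0$, put $u=0$. Otherwise put $u=se^j$, with $j$ a violating index and $s>0$ small. By (4.3), $u+tv\in U$ for all $t>0$. So $U$ escapes along $J$.

Conversely, assume (6.3), and let $x^k$ be a sequence in a set (6.1) with $\|x^k\|\to\infty$. Apply the Minkowski–Weyl theorem to the polyhedron in $K_J$ given by the corresponding weak inequalities. It yields

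$$x^k=u^k+\sum_l\lambda^k_lv^l,$$

where the $u^k\in K_J$ are bounded, $\lambda_l^k\ge0$, and the finitely many nonzero $v^l\in K_J$ satisfy $Mv^l\ge0$ and $(Mv^l)_J=0$. We may assume $\lambda_1^k\to\infty$.

Each $v^l$ minimizes $\langle Mx,x\rangle$ over $\mathbb R^n_+$. Hence $(M+M^\top)v^l\ge0$, and so $(M^\top v^l)_J\ge0$. Since also $\langle q,v^l\rangle\ge0$,

$$\langle Mx^k+q,x^k\rangle=\langle Mu^k+q,x^k\rangle\ge\langle q+\lambda_1^kM^\top v^1,u^k\rangle+\lambda_1^k\langle q,v^1\rangle.$$

If $\langle q,v^1\rangle>0$, the right side tends to $+\infty$. Otherwise (6.3) gives $(q+\lambda^k_1M^\top v^1)_J\ge0$ for large $k$. Both cases contradict $x^k\in U$. □

**Example 6.6.**

1. Let $q=(0,-1)$, $M_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $M_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}$. Both matrices are copositive with $\mathcal S(0,M_i)=\mathbb R_+e^1$, and $q$ lies on the boundary of the dual of this ray. Condition (6.3) holds for $M_1$ and fails for $M_2$. So every $\Psi\in\mathcal P$ leaves the first problem solvable, while some $\Psi\in\mathcal P$ makes the second unsolvable.

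2. Consider the following variant of the familiar matrices of large degree (see [2, Ch. 6]):
$$M=\begin{pmatrix}0&2&2\\2&-1&2\\2&2&-1\end{pmatrix},\qquad q=-(1,1,1).$$
Here $\Gamma=\Delta_d$, so $U$ is connected. Escape along $J$ yields, by normalization, a nonzero $v\in\mathcal S(0,M)$ with $(Mv)_J=0$. Since $\mathcal S(0,M)=\mathbb R_+e^1$ and $Me^1=(0,2,2)$, the set $U$ is narrow, and $A(U)=\{1\}$.

   For $p=(2,2,2)$ we have $\mathcal S(q+p,M)=\{0,e^2,e^3\}$ and $A_p(U)=\emptyset$. Formula (5.1) gives $\kappa(U)=-1$. Existence is therefore robust, although $q\notin[\mathcal S(0,M)]^*$ and the pair is not proper.

**Remark 6.7.** For pairs that are not proper, and mappings that are set-valued or not semialgebraic, our only characterization of robust nonemptiness is the abstract one in Theorem 3.4. Also, the necessity of the index conditions refers to the whole class $\mathcal P$. We do not claim it for the smaller class of zero-subhomogeneous perturbations.
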